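\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\app}{\mathit{app}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\dist}{dist}

\title{Quasi-Deciding a Theory of Real-Valued Functions\\ with Alternating Norm-Bounded Function Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For first-order formulas about smooth real functions and their derivatives, an algorithm of Ratschan detects robust satisfiability. It does not detect unsatisfiability, and it does not allow quantifiers over functions. We give an algorithm that detects both truth and falsity and allows arbitrary alternation of quantifiers over functions and numbers. It terminates on all sentences that are robust under small perturbations of their inequalities and obey two restrictions. First, every function quantifier ranges over a ball of a $C^k$-norm on the cube $[0,1]^n$, and every scalar quantifier over a compact interval. Second, derivatives of the highest order $k$ occur only under integrals over the cube, evaluated at the integration variable. Lower derivatives may be evaluated anywhere in the cube. Since the highest derivatives can oscillate on arbitrarily many scales, the balls cannot be replaced by finite nets. Instead we prove an effective complementation theorem for a class of multiscale functionals. For $n\geq 2$, robust existential sentences become undecidable if the highest derivatives may be evaluated pointwise, or if the norm bounds are dropped.
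\end{abstract}

\section{Introduction}

Many statements of analysis alternate quantifiers over functions. Every approximate solution of a differential equation is close to a much better one. Some design withstands every load. Some deformation cannot be improved by any nearby deformation. Over the real numbers, alternation is no obstacle to algorithms: bounded sentences with arbitrary computable function symbols can be decided whenever their truth value survives small perturbations~\cite{Ratschan02,Gao}. A class of sentences with this property is called \emph{quasi-decidable}~\cite{FRZ}.

Ratschan~\cite{Ratschan} began the study of the corresponding questions for smooth real functions and their derivatives. For formulas with free function variables and scalar quantifiers, he showed that enumerating polynomials detects robust satisfiability. This leaves two questions. Can one also certify that a function does \emph{not} exist? And can one quantify over functions? We answer both:
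\begin{itemize}
\item We extend his language by integrals over $[0,1]^n$ and by quantifiers over $C^k$-balls of functions on this cube. We call a sentence admissible if all quantifiers are bounded and derivatives of order $k$ are only evaluated at integration variables. We prove that the margin by which an admissible sentence is true or false is computable (Theorem~\ref{thm:main}). Hence admissible sentences are quasi-decidable. There is no restriction on the dimension, the orders, or the quantifier prefix, and no convexity or ellipticity assumption.
\item We deduce this from a complementation theorem (Theorem~\ref{thm:compl}). For a class of functionals that sum local costs over all positions and scales, it converts a supremum over functions into an infimum over functions, effectively and with any prescribed uniform error. So every admissible sentence, and also its negation, is approximately existential, and a search for witnesses suffices.
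\item We show that for $n\geq 2$, quasi-decidability fails if derivatives of order $k$ may be evaluated pointwise, or if the norm bounds are dropped (Theorem~\ref{thm:neg}). In particular, Ratschan's algorithm has no two-sided version in its original setting.
\end{itemize}

The difficulty lies in the derivatives of order $k$. Without them, the Arzel\`a--Ascoli theorem would replace every ball by a finite net. But the functions $\lambda^{-1}\sin\lambda x_1$, $\lambda\in\NN$, lie in the unit ball of $C^1$, and their gradients have no subsequence converging in $L^1$. A function chosen by one quantifier may oscillate on any number of scales, and the next quantifier may respond on the same scales, between them, or below them. We prove computability only, and give no complexity bound.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:lang} defines the language and states the main theorem. Section~\ref{sec:functionals} introduces multiscale functionals, Section~\ref{sec:compl} proves the complementation theorem, and Section~\ref{sec:translation} translates sentences into functionals. Section~\ref{sec:neg} contains the negative result. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss consequences and open questions.

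\section{Related Work}
\label{sec:related}

The closest work is~\cite{Ratschan}, which also decides the quantifier-free case with polynomial arithmetic. Its satisfiability algorithm needs no norm bounds, so our theorem does not contain it. Exact decision procedures cannot be expected in general, since quantified real arithmetic with one uninterpreted function is already undecidable (see, for example,~\cite{Jovanovic}). Robustness has recently given completeness and approximate decidability results for ordinary differential equations, hybrid systems and iterated maps~\cite{PlatzerQian,AbouElWafa,Neumann}. These concern trajectories in finite-dimensional spaces and do not quantify over functions of several variables. Solovay, Arthan and Harrison~\cite{Solovay} study decidability for abstract normed and inner product spaces, in a language without evaluation or differentiation.

Assigning real values to sentences is the viewpoint of continuous logic~\cite{BBHU}. There, atomless $L^p$-lattices admit quantifier elimination, but they carry no derivative. The theory of a natural metric structure need not be computable: for the hyperfinite II$_1$ factor, not even the universal theory is~\cite{GoldbringHart}.

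With one block of function quantifiers, our language contains nonconvex vectorial variational problems with bounded gradients. These are governed by Morrey's quasiconvexity, which has no local characterization in general~\cite{Kristensen}. Lower bounds from occupation measures need not be sharp for nonconvex problems~\cite{FantuzziTobasco}, and nearly optimal functions can involve arbitrarily many scales~\cite{RulandTribuzio}. We know of no earlier decision procedure for such expressions under alternating function quantifiers.

Our proof borrows several ideas. Its outline, closing an existential normal form under negation, is that of the decision procedures for monadic logic on trees~\cite{ThatcherWright,Rabin}. The certificates are Bellman functions in the sense of Burkholder's method~\cite{Burkholder}, smoothed in the manner of Krylov~\cite{Krylov} and stored in martingales by a variant of a theorem of Gilat~\cite{Gilat}. Recording predictions about finer scales as further random variables is reminiscent of adapted distributions~\cite{HooverKeisler}. The reduction to trees combines shifted dyadic grids~\cite{NTV,Mei} with the shifting technique of approximation algorithms~\cite{HochbaumMaass}. Other tools are credited where they are used.

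\section{Formal Syntax and Semantics}
\label{sec:lang}

Let $n\geq1$ and $\Omega=[0,1]^n$. As in~\cite{Ratschan}, scalar variables range over $\RR$, function variables over smooth functions $\RR^n\to\RR$, and $\app(\partial^\beta X,t_1,\dots,t_n)$ denotes the value of the derivative $D^\beta X$ at $(t_1,\dots,t_n)$. Put
\[ \|u\|^k:=\max_{|\beta|\leq k}\ \max_{x\in\Omega}|D^\beta u(x)|. \]
Here is an example, in which $X$ and $Y$ are tuples of function variables, $f\geq 0$ is computable, and applications are abbreviated:
\begin{multline*}
\forall\, \|X\|^1\leq 1\ \ \exists\, \|Y\|^1\leq 2\;.\; \int f(\nabla X(x))\,dx\geq 10^{-2}\ \vee\\
\Big[\int f(\nabla Y(x))\,dx\leq 10^{-6}\wedge\int|\nabla X(x)-\nabla Y(x)|^2dx\leq 10^{-1}\Big].
\end{multline*}
It says that approximate solutions of the system $f(\nabla X)=0$ can be improved by a small correction.

\begin{definition}
\label{def:adm}
Let every function variable $X$ carry an order $k(X)\in\NN_0$. \emph{Admissible terms} are built from rational constants and scalar variables by forming
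\begin{enumerate}
\item $f(t_1,\dots,t_r)$, where $f:\RR^r\to\RR$ is computable and given by a program;
\item $\app(\partial^\beta X,t_1,\dots,t_n)$ with $|\beta|<k(X)$, where the value of each argument is replaced by the nearest point of $[0,1]$;
\item $\int t\,dx$, the integral over $\Omega$, where $x$ is an $n$-tuple of distinct scalar variables bound nowhere else;
\item $\app(\partial^\beta X,x)$ with $|\beta|=k(X)$, where $x$ is the tuple bound by some enclosing integral.
\end{enumerate}
\emph{Admissible formulas} are built from atoms $t\leq0$ and $t<0$ using $\wedge$, $\vee$, scalar quantifiers over nonempty compact intervals with rational endpoints, and the quantifiers $\exists\,\|X\|^{k(X)}\leq c$ and $\forall\,\|X\|^{k(X)}\leq c$ with rational $c>0$. A \emph{sentence} is a formula without free variables.
\end{definition}

Applications and integrals may be nested, and negations can be pushed into the atoms. We define the \emph{value} $\val(\phi)$ by giving an atom the value of its term $t$, and reading $\wedge,\vee,\forall,\exists$ as $\max,\min,\sup,\inf$, respectively. Let $\phi_r$ result from $\phi$ by replacing the zeros on the right-hand sides of all atoms by $r$. By induction, $\phi_r$ is true if $r>\val(\phi)$ and false if $r<\val(\phi)$. A sentence $\phi$ is \emph{robust} if for some $\eps>0$, either $\phi_{-\eps}$ is true or $\phi_\eps$ is false. Equivalently, $\val(\phi)\neq0$.

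\begin{theorem}
\label{thm:main}
There is an algorithm that, given $n$, an admissible sentence $\phi$ and a rational $\eps>0$, computes a rational number within $\eps$ of $\val(\phi)$.
\end{theorem}

Running it with decreasing $\eps$ until the sign of the value is known gives:

\begin{corollary}
There is an algorithm that terminates on every robust admissible sentence and, whenever it terminates, correctly reports whether the sentence is true.
\end{corollary}

Computability of real functions is meant in the sense of computable analysis~\cite{Weihrauch}. On a bounded box, one can compute bounds, moduli of continuity and polynomial approximations of a computable function. Maximizing over a finite union of rational polytopes preserves computability. Throughout, $C$ denotes constants that can be computed from the data fixed so far. This includes the constants in the classical inequalities that we use, whose standard proofs are explicit.

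\section{Multiscale Functionals}
\label{sec:functionals}

In this section and the next, there are no derivatives. We work on the torus $\TT=\RR^n/2\ZZ^n$ with Lebesgue measure. A \emph{field} is a measurable map $Z:\TT\to[-1,1]^d$, for some $d$. Fields with values in other rational boxes are obtained by scaling, and a tuple of fields is again a field. We write $Z_R$ for the mean of $Z$ on a cube $R$.

The \emph{grid} with shift $y\in\RR^n$ consists, at level $j\geq0$, of the cubes $x+2^{-j}[0,1)^n$ with $x\in\Lambda^y_j:=(y+2^{-j}\ZZ^n)/2\ZZ^n$. For a given grid, $E_j$ denotes averaging over the cubes of level $j$, with $E_j=0$ for $j<0$, and $\Delta_i=E_{i+1}-E_i$. So $Z=\sum_{i\geq-1}\Delta_iZ$ is an orthogonal decomposition in $L^2$.

\subsection{Local Sums}

A \emph{probe} is a function on $\RR^n$ that is a rational polynomial on each of finitely many disjoint rational boxes, and zero elsewhere. We put
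\[ \langle Z,\kappa\rangle_{j,x}=\int_{\RR^n} Z(x+2^{-j}x')\,\kappa(x')\,dx',\qquad m_{j,x}(Z)=\langle Z,1_{[0,1)^n}\rangle_{j,x}. \]

\begin{definition}
A \emph{step cost} is a function $\psi(z,H)$ of two vectors such that $\psi(z,tH)=t^2\hat\psi(z,t,H)$ for all $z$, $H$ and $t\geq0$, where $\hat\psi$ is computable, and hence continuous up to $t=0$. It is given by a program for $\hat\psi$. A \emph{local sum} is a functional
\begin{equation}
\label{eq:local}
S(Z)=\sum_{j\in a+L\NN_0}\ \sum_{x\in\Lambda_j^y}2^{-jn}\,\psi\big(m_{j,x}(Z),H_{j,x}(Z)\big).
\end{equation}
Here $a\geq0$ and $L\geq1$ are integers, $y$ is rational with odd denominators, $\psi$ is a step cost, and $H_{j,x}(Z)$ lists $\langle Z,\kappa\rangle_{j,x}$ for finitely many fixed probes $\kappa$ of integral zero. A \emph{coarse term} is a computable function of finitely many integrals of $Z$ against probes. A \emph{basic functional} is the sum of a coarse term and finitely many local sums.
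\end{definition}

Computable quadratic forms in $H$ are step costs. Step costs are closed under linear combinations, maxima, and substitutions $(z,H)\mapsto(z+B_1H,B_2H)$ with rational matrices $B_1,B_2$.

\begin{lemma}
\label{lem:cost}
Let $\psi$ be a step cost whose arguments are restricted to a bounded set. Then $|\psi(z,H)|\leq C|H|^2$. For every $\eps>0$ one can compute $\tau>0$ and $C_\eps$ such that $|z-z'|\leq\tau$ implies
\[ |\psi(z,H)-\psi(z',H')|\leq\eps\max(|H|,|H'|)^2+C_\eps|H-H'|^2. \]
\end{lemma}

\begin{proof}
We have $\psi(z,0)=0$, and $\psi(z,H)=t^2\hat\psi(z,t,H/t)$ for $t>0$. Taking $t=|H|$ gives the first claim. For the second, take $t=\max(|H|,|H'|)$ and obtain $\tau$ from the modulus of continuity of $\hat\psi$. If $|H-H'|\leq\tau t$, the difference is at most $\eps t^2$. Otherwise it is at most $2Ct^2\leq 2C\tau^{-2}|H-H'|^2$.
\end{proof}

The next lemma is an elementary $L^2$ analogue of the bound for Wilson's intrinsic square function~\cite{Wilson}. For an integer $b\geq1$, let $\mathcal K_b$ be the set of functions $\kappa$ that vanish outside $[-b,b)^n$ and satisfy $\int\kappa=0$, $|\kappa|\leq b$ and $\|\kappa(\cdot+h)-\kappa\|_1\leq b|h|$ for all $h$. Every probe of integral zero lies in some $\mathcal K_b$. Put
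\[ \osc^b_{j,x}(Z)=\sup_{\kappa\in\mathcal K_b}|\langle Z,\kappa\rangle_{j,x}|,\qquad B_{j,x}=x+2^{-j}[-b,b)^n. \]

\begin{lemma}
\label{lem:orth}
For all $Z\in L^2$, all $y$, and the operators $\Delta_i$ of any grid,
\[ \sum_{x\in\Lambda^y_j}2^{-jn}\osc^b_{j,x}(\Delta_iZ)^2\leq C\,2^{-|i-j|}\|\Delta_iZ\|_2^2, \]
where $C$ depends only on $n$ and $b$. Consequently,
\[ \sum_{j\geq0}\sum_{x\in\Lambda_j^y}2^{-jn}\osc^b_{j,x}(Z)^2\leq C\|Z\|_2^2. \]
\end{lemma}

\begin{proof}
Let $i\geq j$. Since $\Delta_iZ$ has mean zero on the cubes of level $i$, we may subtract from $\kappa$ its averages over the corresponding rescaled cubes, of side $2^{j-i}$. The difference is bounded by $2b$ and has $L^1$-norm at most $C2^{j-i}$. So its squared $L^2$-norm is at most $C2^{j-i}$. Now use the Cauchy--Schwarz inequality and the bounded overlap of the supports.

Let $i<j$. Then $\Delta_iZ$ is constant on the cubes of level $i+1$, so a term vanishes unless $B_{j,x}$ meets a face of such a cube. These boxes cover a fraction at most $C2^{i-j}$ of each cube, and each term is at most $C\int_{B_{j,x}}|\Delta_iZ|^2$.

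The last claim follows from the triangle inequality in $i$ and Young's inequality for sequences.
\end{proof}

By the two lemmas, local sums converge absolutely. The part of~\eqref{eq:local} with $j>j_1$, evaluated at a field $Z'$, is bounded by
\[ C\sum_{j>j_1}\sum_x2^{-jn}|H_{j,x}(Z)|^2+C\|Z-Z'\|_2^2 \]
for any field $Z$. Hence basic functionals are continuous on fields in the $L^2$-norm. Call a field \emph{simple} if it has a rational constant value on each cube of some level of the unshifted grid. Simple fields are dense. On them, basic functionals can be evaluated to any precision, because Lemma~\ref{lem:orth} bounds the tail by a geometric series.

\subsection{Tree Functionals}

Parameters $y,a,L$ as in~\eqref{eq:local} determine a forest, which we call a \emph{tree} for short. Its \emph{nodes} are the cubes of levels $a+L\NN_0$ in the grid with shift $y$, and its \emph{roots} are those of level $a$. A node $R$ has $q=2^{nL}$ children $R_1,\dots,R_q$, numbered by their position in $R$. We write $\av_\ell$ for the average over $\ell=1,\dots,q$.

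A \emph{pattern} is a tuple $H=(H_1,\dots,H_q)$ of vectors with $\av_\ell H_\ell=0$. Its norm is given by $|H|^2=\av_\ell|H_\ell|^2$. The pattern of $Z$ at $R$ is $\delta_RZ=(Z_{R_\ell}-Z_R)_\ell$. A \emph{tree functional} is a basic functional of the form
\begin{equation}
\label{eq:tree}
T(Z)=g\big((Z_R)_{R\text{ root}}\big)+\sum_{R\text{ node}}|R|\,\psi(Z_R,\delta_RZ).
\end{equation}
By orthogonality, summing over the nodes inside a node $R$ gives
\begin{equation}
\label{eq:energy}
\sum_{R'\subseteq R}|R'|\,|\delta_{R'}Z|^2=\int_R|Z-Z_R|^2\leq d\,|R|.
\end{equation}

Let $V$ be a $C^2$ function that is computable together with its first two derivatives. On patterns, define
\[ \LL V(z,H)=\av_\ell V(z+H_\ell)-V(z). \]
This is a step cost, by Taylor's formula with integral remainder and because $\av_\ell H_\ell=0$. Telescoping and martingale convergence give
\begin{equation}
\label{eq:telescope}
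\int_\TT V(Z)=\sum_{R\text{ root}}|R|\,V(Z_R)+\sum_{R\text{ node}}|R|\,\LL V(Z_R,\delta_RZ).
\end{equation}
In particular, $\int_\TT V(Z)$ is basic.

\subsection{Existential Functionals}

We can now state the central result, which we prove in Section~\ref{sec:compl}. Suprema and infima range over all fields of the appropriate dimension.

\begin{theorem}
\label{thm:compl}
Given a basic functional $J(X,W)$ and a rational $\eps>0$, one can compute a basic functional $J'(X,N)$ such that for every field $X$,
\[ \Big|\sup_WJ(X,W)-\inf_NJ'(X,N)\Big|\leq\eps. \]
\end{theorem}

Call a functional $F(X)$ \emph{existential} if there is a program that, for every rational $\eps>0$, outputs a basic functional $J$ with $|F(X)-\inf_WJ(X,W)|\leq\eps$ for all $X$.

\begin{corollary}
\label{cor:closure}
Existential functionals are effectively closed under rational linear combinations, effective uniform limits, and infima and suprema over some of their arguments. An existential functional without arguments is a computable real number, uniformly in its program.
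\end{corollary}

\begin{proof}
Closure under sums (with separate witnesses), nonnegative multiples, limits and infima is immediate. Since $-\inf_WJ=\sup_W(-J)$, Theorem~\ref{thm:compl} gives closure under negation, and hence under suprema.

For the last claim, use Algorithm~\ref{alg}. Its output contains $F$ by the choice of $J$ and $J'$, and has length less than $5\eps$. It terminates because $\inf J+\inf J'\leq2\eps$, basic functionals are continuous, and simple fields are dense.
\end{proof}

\begin{algorithm}[htb]
\caption{Two-Sided Search for Witnesses}
\label{alg}
\DontPrintSemicolon
\KwIn{an existential functional $F$ without arguments, a rational $\eps>0$}
compute basic $J,J'$ with $|F-\inf J|\leq\eps$ and $|{-F}-\inf J'|\leq\eps$\;
dovetail over all simple fields $W,W'$ and all precisions until $J(W)+J'(W')<3\eps$ is verified\;
\Return{the interval $[-J'(W')-\eps,\ J(W)+\eps]$}
\end{algorithm}

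\section{Complementation}
\label{sec:compl}

The supremum of a tree functional can be analyzed by dynamic programming, since disjoint nodes do not interact. A basic functional, however, involves several grids and overlapping probes. In Subsection~\ref{sec:cut} we reduce to trees. In Subsection~\ref{sec:cert} we store an approximate solution of the dynamic program in a field $N$. In Subsection~\ref{sec:check} we construct a basic functional that checks $N$.

\subsection{Reduction to Trees}
\label{sec:cut}

\begin{lemma}
\label{lem:cut}
Given a basic functional $J$ and $\eps>0$, one can compute a finite nonempty family of tree functionals $T_\omega$, each with its own tree, such that for every field $Z$,
\[ \max_\omega T_\omega(Z)\leq J(Z)+\eps\qquad\text{and}\qquad\av_\omega T_\omega(Z)\geq J(Z)-\eps. \]
\end{lemma}

\begin{proof}
We treat one local sum $S$, with parameters $y_0,a_0,L_0$ and probes in $\mathcal K_b$, and obtain an error of at most $2\eps$. We choose parameters $s$, $p$, $L$, in this order. They only have to be large and satisfy divisibility conditions, so the same choice serves all local sums of $J$. The roots will have a level $a\geq L$. Therefore replacing $Z$ by $E_aZ$ in the coarse term of $J$ causes an arbitrarily small error and yields a function of the root means. Finally one rescales $\eps$. We call the pairs $(j,x)$ occurring in $S$ \emph{sites}.

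\emph{Localization in scale.} For any grid, let $Z^{[j]}=(E_{j+s}-E_{j-s})Z$. Let $S'$ be the sum obtained from $S$ by using, at the site $(j,x)$, the term
\[ 2^{-jn}\psi\big(m_{j,x}(E_{j+s}Z),H_{j,x}(Z^{[j]})\big). \]
The first argument has changed by at most $C2^{-s}$. Lemma~\ref{lem:orth} and Young's inequality give
\[ \sum_{(j,x)}2^{-jn}|H_{j,x}(Z-Z^{[j]})|^2\leq C2^{-s}. \]
By Lemmas~\ref{lem:cost} and~\ref{lem:orth}, we can thus fix $s\geq1$ such that $|S-S'|\leq\eps$ for every grid and every field.

\emph{The trees.} Let $p$ be an odd multiple of the denominators of $y_0$. Let $L\geq a_0+2s$ be a multiple of $L_0$ with $2^L\equiv1\pmod p$. For $\omega=(l,a)$ with $0\leq l<p$ and $L\leq a<2L$, take the tree with shift $y=(l/p,\dots,l/p)$ and levels $a+L\NN_0$. Form $S'$ with its grid. We call a site $(j,x)$
\begin{itemize}
\item \emph{coarse} if $j\leq a-s$;
\item \emph{interior} to a node $R$ of level $j_0$ if $j_0+s\leq j\leq j_0+L-s$ and $B_{j,x}\subseteq R$;
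\item \emph{cut} otherwise.
\end{itemize}
The coarse sites contribute to $S'$ a computable function of the root means. At a site interior to $R$, the first argument of $\psi$ is $Z_R$ plus a linear function of $\delta_RZ$, and the second is a linear function of $\delta_RZ$. Moreover, $j_0$ modulo $L_0$ and $2^{j_0}(y_0-y)$ modulo $\ZZ^n$ are the same for all $j_0\in a+L\NN_0$. So after rescaling $R$ to the unit cube, the arrangement of its interior sites does not depend on $R$. Hence the coarse and interior sites together contribute a tree functional $S_\omega$.

By Lemma~\ref{lem:cost} and Cauchy--Schwarz, the cut sites contribute at most $C_sK_\omega(Z)$ in absolute value, where
\[ K_\omega(Z)=\sum_{(j,x)\text{ cut}}\ \sum_{i=j-s}^{j+s-1}\int_{B_{j,x}}|\Delta_iZ|^2. \]
Here and below, $C_s$ denotes constants independent of $p$ and $L$.

The functional $K_\omega$ is again a tree functional. The terms with $i<a$ depend only on the root means. For a node $R$ of level $j_0$, the parts inside $R$ of the integrals with $j_0\leq i<j_0+L$ add up to $|R|$ times a quadratic form in $\delta_RZ$. They involve the levels $j_0-s<j<j_0+L+s$. If $j$ is at distance less than $s$ from $j_0$ or $j_0+L$, all sites of level $j$ are cut, and their boxes cover each point equally often. For the other levels, a site whose box meets $R$ is cut exactly if the box is not contained in $R$. So the quadratic form does not depend on $R$.

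With the constant above, put $T_\omega=S_\omega-C_sK_\omega$. Then
\begin{equation}
\label{eq:sandwich}
S-\eps-2C_sK_\omega\leq T_\omega\leq S+\eps.
\end{equation}

\emph{Averaging.} In the integrals defining $K_\omega$ we have $i\geq0$. Every value of $\Delta_iZ$ on $B_{j,x}$ is therefore of the form $\langle Z,\kappa\rangle_{j,x}$, where $\kappa$ is the difference of the normalized indicator functions of two cubes with sides between $2^{-s}$ and $2^s$. Such $\kappa$ lie in $\mathcal K_{b'}$ for some $b'$ depending only on $n,b,s$. Hence
\[ K_\omega(Z)\leq C_s\sum_{(j,x)\text{ cut}}2^{-jn}\osc^{b'}_{j,x}(Z)^2, \]
and the summands no longer depend on $\omega$.

Fix a site and choose $\omega$ uniformly at random. The probability that $j$ is at distance less than $s$ from $a+L\NN_0$ is at most $2s/L$. Otherwise the site can only be cut if $j\geq a$ and $B_{j,x}$ crosses a face of level $j_0$, where $j_0$ is the largest level of the tree not exceeding $j$. Given $a$, the number $2^{j_0}l/p$ is uniformly distributed modulo $1$ over the multiples of $1/p$, since $p$ is odd. So a crossing has conditional probability at most $n(2b\,2^{j_0-j}+1/p)$. Different $a$ give different values of $j-j_0$. Thus the site is cut with probability at most $(2s+4nb)/L+n/p$.

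By Lemma~\ref{lem:orth}, $\av_\omega K_\omega(Z)\leq C_s(1/L+1/p)$. For large $p$ and $L$, inequality~\eqref{eq:sandwich} gives $\av_\omega T_\omega\geq S-2\eps$.
\end{proof}

\subsection{Certificates}
\label{sec:cert}

Fix a tree functional $T(X,W)$, with $g$ and $\psi$ as in~\eqref{eq:tree}, where $W$ takes values in $I=[-1,1]^d$. In this subsection and the next, $C$ depends only on $T$, and in particular not on $\eps$ or $X$. A \emph{move} is a pair $(w,v)$ of a point and a pattern with $w+v_\ell\in I$ for all $\ell$. For every field $W$ and node $R$, the pair $(W_R,\delta_RW)$ is a move.

A family of numbers $r_R$, indexed by the nodes, is a \emph{submartingale} if $r_R\leq\av_\ell r_{R_\ell}$ for all $R$. The means of a field always satisfy equality, but our certificates will not. The following variant of Gilat's theorem~\cite{Gilat} lets us store them in fields nevertheless.

\begin{lemma}
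\label{lem:gilat}
For every submartingale $r$ with values in $[1/2,1]$ there is a field $N$ with values in the closed unit disc of $\RR^2$ such that $|N_R|=r_R$ for all nodes $R$.
\end{lemma}

\begin{proof}
We choose vectors $\nu_R$ of length $r_R$, arbitrarily at the roots and then downwards. The sums of $q$ plane vectors of lengths $r_{R_1},\dots,r_{R_q}$ form a connected, rotation-invariant set. It contains a vector of length $\sum_\ell r_{R_\ell}\geq qr_R$. Choosing collinear vectors with greedy signs shows that it also contains one of length at most $1\leq qr_R$. So it contains $q\nu_R$, and we can arrange $\av_\ell\nu_{R_\ell}=\nu_R$. The resulting bounded martingale converges to a field $N$ with $N_R=\nu_R$.
\end{proof}

\begin{lemma}
\label{lem:cert}
Given $\eps\in(0,1)$, one can construct a $C^2$ function $V(\nu,w)$, computable with its first two derivatives, such that for every field $X$ there is a field $N$ with the following properties.
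\begin{enumerate}
\item[(a)] For every node $R$ and every move $(w,v)$,
\[ \psi\big((X_R,w),(\delta_RX,v)\big)+\LL V\big((N_R,w),(\delta_RN,v)\big)\leq2\eps|v|^2. \]
\item[(b)] For every choice of points $w_R\in I$ at the roots,
\[ g\big((X_R,w_R)_R\big)+\sum_{R\text{ root}}|R|\,V(N_R,w_R)\leq\sup_WT(X,W)+C\eps. \]
\item[(c)] For almost all $x$ and all $w\in I$, $V(N(x),w)\geq-C\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $X$ and write $h_R=\delta_RX$ and $\psi_R(w,v)=\psi((X_R,w),(h_R,v))$. Let $C_0$ be such that $|\psi_R(w,v)|\leq C_0(|h_R|^2+|v|^2)$ for all moves.

\emph{The value functions.} For $w\in I$ let
\[ U_R(w)=\sup\Big\{\frac1{|R|}\sum_{R'\subseteq R}|R'|\,\psi_{R'}(W_{R'},\delta_{R'}W)\ \Big|\ W:R\to I,\ W_R=w\Big\}. \]
By~\eqref{eq:energy}, $|U_R|\leq C_1$ for a constant $C_1$ depending only on $T$. Gluing nearly optimal fields on the children shows that for every move,
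\begin{equation}
\label{eq:bellman}
\psi_R(w,v)+\av_\ell U_{R_\ell}(w+v_\ell)\leq U_R(w).
\end{equation}
Take $v=0$ and note that $\av_\ell|X_{R_\ell}|^2-|X_R|^2=|h_R|^2$. It follows that for every $w$, both
\begin{equation}
\label{eq:sub}
C_1+C_0|X_R|^2\qquad\text{and}\qquad C_1+C_0|X_R|^2-U_R(w)
\end{equation}
are bounded nonnegative submartingales. Their difference is $U_R(w)$. A nonnegative submartingale satisfies $\av_\ell(r_{R_\ell}-r_R)^2\leq\av_\ell r_{R_\ell}^2-r_R^2$. So by telescoping, the numbers
\[ e_R(w)=|\av_\ell U_{R_\ell}(w)-U_R(w)|+\av_\ell|U_{R_\ell}(w)-U_R(w)|^2 \]
satisfy
\begin{equation}
\label{eq:variation}
\sum_{R'\subseteq R}|R'|\,e_{R'}(w)\leq C|R|.
\end{equation}
This bound will keep approximation errors from accumulating over the infinitely many levels.

\emph{Smoothing.} For $\eta\in(0,1)$ and $\zeta\in I$, put $w^\zeta=(1-\eta)w+\eta\zeta$. If $(w,v)$ is a move, then so is $(w^\zeta,(1-\eta)v)$. By Lemma~\ref{lem:cost}, for all sufficiently small $\eta$,
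\begin{equation}
\label{eq:shake}
|\psi_R(w^\zeta,(1-\eta)v)-\psi_R(w,v)|\leq\eps(|h_R|^2+|v|^2).
\end{equation}
Applying this at every node to the field $(1-\eta)W+\eta\zeta$ gives $U_R(w^\zeta)\geq U_R(w)-C\eps$. Since this holds for every $\eps$ once $\eta$ is small, $U_R$ is continuous in the interior of $I$, and we may integrate it.

Now fix $\eta$ such that~\eqref{eq:shake} holds and $g$ changes by at most $\eps$ when all $w_R$ are replaced by $w_R^\zeta$. Let $\rho$ be a standard smooth probability density supported in the interior of $I$, and set
\[ \tilde U_R(w)=\int U_R(w^\zeta)\rho(\zeta)\,d\zeta=\int_IK(w,w')\,U_R(w')\,dw', \]
where $K(w,w')=\eta^{-d}\rho\big((w'-(1-\eta)w)/\eta\big)$. By~\eqref{eq:bellman} and~\eqref{eq:shake},
\begin{equation}
\label{eq:smooth}
\psi_R(w,v)+\av_\ell\tilde U_{R_\ell}(w+v_\ell)-\tilde U_R(w)\leq\eps(|h_R|^2+|v|^2).
\end{equation}

\emph{Polynomials.} Compute a rational polynomial $K'$ within $\gamma$ of $K$ in $C^2(I\times I)$, and put
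\[ Q_R(w)=\int_IK'(w,w')\,U_R(w')\,dw',\qquad f_R=Q_R-\tilde U_R. \]
Then $\|f_R\|_{C^2(I)}\leq C\gamma$. Since $\av_\ell v_\ell=0$, Taylor's formula gives
\begin{multline*}
\av_\ell f_{R_\ell}(w+v_\ell)-f_R(w)\leq\av_\ell f_{R_\ell}(w)-f_R(w)\\
+\av_\ell\big(\nabla f_{R_\ell}(w)-\nabla f_R(w)\big)\cdot v_\ell+C\gamma|v|^2.
\end{multline*}
The function $f_R$ is the integral of $U_R$ against $K'-K$. So the right-hand side is at most $C\gamma(\bar e_R+|v|^2)$, where $\bar e_R=\int_Ie_R(w')\,dw'$. Choose $\gamma$ so small that $C\gamma\leq\eps$ in these estimates. To absorb the errors that do not involve $v$, let
\[ A_R=\frac\eps{|R|}\sum_{R'\subseteq R}|R'|\big(|h_{R'}|^2+\bar e_{R'}\big),\qquad P_R=Q_R+A_R. \]
Then $0\leq A_R\leq C\eps$ by~\eqref{eq:energy} and~\eqref{eq:variation}, and $A_R-\av_\ell A_{R_\ell}=\eps(|h_R|^2+\bar e_R)$. Together with~\eqref{eq:smooth}, we obtain $|P_R-\tilde U_R|\leq C\eps$ on $I$ and
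\begin{equation}
\label{eq:exact}
\psi_R(w,v)+\av_\ell P_{R_\ell}(w+v_\ell)-P_R(w)\leq2\eps|v|^2.
\end{equation}

\emph{Storage.} The $P_R$ are polynomials in $w$ of degree at most that of $K'$. Each coefficient of $Q_R$ is the integral of $U_R$ against a fixed polynomial. Split this polynomial into its positive and negative parts and use~\eqref{eq:sub}. Note also that $-A_R$ is a submartingale. It follows that the coefficient of $w^\alpha$ in $P_R$ is the difference of two submartingales, with computable bounds independent of $X$. After scaling and adding constants, it equals $M(r^\alpha_R-\bar r^\alpha_R)$, where $r^\alpha,\bar r^\alpha$ are submartingales with values in $[1/2,1]$ and $M$ is independent of $X$.

Let $N=(N^\alpha,\bar N^\alpha)_\alpha$ consist of the corresponding fields from Lemma~\ref{lem:gilat}. Fix a $C^2$ function $\vartheta$ on $\RR^2$, computable with its derivatives, with $\vartheta(\nu)=|\nu|$ for $|\nu|\geq1/2$. Define
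\[ V(\nu,w)=M\sum_\alpha\big(\vartheta(\nu^\alpha)-\vartheta(\bar\nu^\alpha)\big)w^\alpha. \]
This function does not depend on $X$, and $V(N_R,w)=P_R(w)$ for all nodes.

Now (a) is~\eqref{eq:exact}. For (b), the definition of $U_R$ gives, for every $\zeta$,
\[ g\big((X_R,w_R^\zeta)_R\big)+\sum_{R\text{ root}}|R|\,U_R(w_R^\zeta)\leq\sup_WT(X,W), \]
and we integrate this against $\rho$. For (c), constant fields $W$ show that $U_R\geq-C_0|R|^{-1}\int_R|X-X_R|^2$. The same bound holds for $P_R$ up to $C\eps$. For almost every $x$, as $R$ shrinks to $x$, this variance tends to zero and $N_R$ tends to $N(x)$.
\end{proof}

\subsection{Checking Certificates}
\label{sec:check}

It is tempting to charge each node the largest violation of property (a). But this is not a step cost: a false certificate can violate (a) at nodes where its own pattern is zero. We will therefore charge only for moves that are not much larger than the pattern of $(X,N)$. Violations by larger moves set off an alarm, and we charge for switching the alarm on.

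\begin{lemma}
\label{lem:check}
Theorem~\ref{thm:compl} holds when $J$ is a tree functional $T$.
\end{lemma}

\begin{proof}
It suffices to achieve the error $C\eps$. Take $V$ from Lemma~\ref{lem:cert}. Write $Z=(X,N)$, with values $z=(\xi,\nu)$ and patterns $H=(h,h')$, and consider the step cost
\[ \Gamma\big((z,w),(H,v)\big)=\psi\big((\xi,w),(h,v)\big)+\LL V\big((\nu,w),(h',v)\big)-2\eps|v|^2. \]

\emph{Parametrizing moves.} With superscripts denoting coordinates, let
\[ \|v\|=\tfrac12\max_i\big(\max_\ell v^i_\ell-\min_\ell v_\ell^i\big). \]
This is a polyhedral norm on patterns, and $\|v\|^2\leq q|v|^2$. The moves are exactly the pairs $(w(\lambda,v),v)$ with $\|v\|\leq1$ and $\lambda\in[0,1]^d$, where
\[ w(\lambda,v)^i=\lambda^i\big(1-\max_\ell v^i_\ell\big)+(1-\lambda^i)\big(-1-\min_\ell v^i_\ell\big). \]
Define the computable functions
\begin{align*}
G(z,\lambda,t,H,v)&=\hat\Gamma\big((z,w(\lambda,tv)),t,(H,v)\big),\\
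\sigma(z)&=\max\{G(z,\lambda,t,0,v)\mid\lambda\in[0,1]^d,\ t\in[0,1],\ \|v\|=1\}.
\end{align*}
Compute $\tau\in(0,1)$ such that $G$ changes by at most $\eps$ when $t$ and $H$ each change by at most $\tau$. Here $z$ ranges over its cube, $\lambda\in[0,1]^d$, and $t,|H|,\|v\|\leq1$. We record two consequences.
\begin{enumerate}
\item[(i)] If $(w,v)$ is a move with $|H|<\tau\|v\|$, then $\Gamma((z,w),(H,v))\leq(\sigma(z)+\eps)\|v\|^2$.
\item[(ii)] If $|H|\leq\tau^2$ and $\Gamma((z,w),(H,v))\leq0$ for all moves, then $\sigma(z)\leq\eps$.
\end{enumerate}
For (i), put $t=\|v\|$ and note that the left-hand side is $t^2G(z,\lambda,t,H/t,v/t)$ for some $\lambda$. For (ii), let $\|v\|=1$, $t\in[0,1]$ and $t'=\max(t,\tau)$. Then
\[ G(z,\lambda,t,0,v)\leq G(z,\lambda,t',H/t',v)+\eps\leq\eps. \]

\emph{Small moves.} Let $\theta=2\tau^{-2}$, and let $\psi'(z,H)$ be the maximum of $0$ and of $\Gamma((z,w),(H,v))$ over all moves with $\|v\|\leq\theta|H|$. This is a step cost, with
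\[ \hat\psi'(z,t,H)=\max\Big(0,\ \max_{\lambda\in[0,1]^d,\ \|v\|\leq1}G\Big(z,\lambda,t,H,\frac{\theta|H|}{\max(1,t\theta|H|)}\,v\Big)\Big). \]

\emph{The alarm.} Choose $C^2$ functions $\chi_1(z)$ and $\chi_2(H)$ with values in $[0,1]$, computable with their derivatives, such that
\begin{itemize}
\item on the cube, $\chi_1=0$ where $\sigma\leq\eps$, and $\chi_1=1$ where $\sigma\geq2\eps$;
\item $\chi_2=1$ for $|H|\leq\tau^2/2$, and $\chi_2=0$ for $|H|\geq\tau^2$.
\end{itemize}
One obtains $\chi_1$ by composing a polynomial approximation of $\sigma$ with a smooth step. Put $\chi_R=\chi_1(Z_R)\chi_2(\delta_RZ)$ and
\[ \mathit{Al}(Z)=\sum_{R\text{ root}}|R|\,\chi_R+\sum_{R\text{ node}}|R|\,\big|\av_\ell\chi_{R_\ell}-\chi_R\big|. \]
The first sum is a coarse term. The difference $\av_\ell\chi_{R_\ell}-\chi_R$ is a function of $Z_R$ and of the patterns of $Z$ at $R$ and at its children. It equals $\LL\chi_1(Z_R,\delta_RZ)$ plus a computable function that vanishes when all these patterns have norm at most $\tau^2/2$. So it is a step cost, and $\mathit{Al}$ is basic.

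The maximal nodes with $\chi_R=1$ have total measure at most $\mathit{Al}(Z)$. To see this, telescope from the roots down to these nodes or to a fixed depth, whichever comes first, use $\chi_R\geq0$, and let the depth grow. By Lemma~\ref{lem:cost} and~\eqref{eq:energy}, we can compute $M'$ such that for all fields $Z,W$ and all nodes $R$,
\[ \sum_{R'\subseteq R}|R'|\,|\Gamma_{R'}|\leq M'|R|,\qquad\text{where }\Gamma_R=\Gamma\big((Z_R,W_R),(\delta_RZ,\delta_RW)\big). \]

\emph{The new functional.} Let $g'$ be the maximum of the left-hand side of Lemma~\ref{lem:cert}(b) over all $w_R\in I$. It is a computable function of the root means of $Z$. Let $f(\nu)$ be a polynomial within $\eps$ of $\max_{w\in I}(-V(\nu,w))$ on the cube of values of $N$. Define the basic functional
\[ J'(X,N)=g'+\int_\TT f(N)+\sum_{R\text{ node}}|R|\,\psi'(Z_R,\delta_RZ)+M'\mathit{Al}(Z). \]

For the field $N$ of Lemma~\ref{lem:cert}, property (a) makes every $\psi'$-term zero. By (ii), it also makes every $\chi_R$ zero. So (b) and (c) give
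\[ \inf_NJ'(X,N)\leq\sup_WT(X,W)+C\eps. \]

Conversely, let $N$ and $W$ be arbitrary. By~\eqref{eq:telescope},
\begin{multline*}
T(X,W)=g\big((X_R,W_R)_R\big)+\sum_{R\text{ root}}|R|\,V(N_R,W_R)-\int_\TT V(N,W)\\
+\sum_{R\text{ node}}|R|\big(\Gamma_R+2\eps|\delta_RW|^2\big).
\end{multline*}
The first line is at most $g'+\int_\TT f(N)+C\eps$. The nodes contained in a node with $\chi_R=1$ contribute at most $M'\mathit{Al}(Z)$ to $\sum|R|\,\Gamma_R$. Consider any other node $R$, and let $H=\delta_RZ$ and $v=\delta_RW$. If $\|v\|\leq\theta|H|$, then $\Gamma_R\leq\psi'(Z_R,H)$. Otherwise $|H|<\tau^2\|v\|/2\leq\tau^2/2$, so $\chi_2(H)=1$. Since $\chi_R<1$, we get $\sigma(Z_R)<2\eps$, and (i) gives $\Gamma_R\leq3q\eps|v|^2$. Using $\psi'\geq0$ and~\eqref{eq:energy}, we conclude that $T(X,W)\leq J'(X,N)+C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compl}]
Apply Lemma~\ref{lem:cut} to $J$ with error $\eps/2$. For every $X$,
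\[ \sup_WJ-\eps/2\leq\sup_W\av_\omega T_\omega\leq\av_\omega\sup_WT_\omega\leq\sup_WJ+\eps/2. \]
Apply Lemma~\ref{lem:check} to each $T_\omega$ with error $\eps/2$, obtaining functionals $J'_\omega(X,N^\omega)$ with separate fields $N^\omega$. Then $J'=\av_\omega J'_\omega$ is basic and has the required property.
\end{proof}

\section{From Sentences to Functionals}
\label{sec:translation}

We regard $\Omega$ as a subset of $\TT$ and represent a function $u$ by its jet $\jet_ku=(D^\beta u)_{|\beta|\leq k}$. A function quantifier then becomes a quantifier over fields, with a penalty for fields that are far from all jets of functions in the ball. We first deal with integrals, and then construct the penalty.

\begin{lemma}
\label{lem:integral}
For computable $f$, the functional $\int_\Omega f(x,Z(x))\,dx$ is existential. So is every rational polynomial in finitely many such integrals.
\end{lemma}

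\begin{proof}
By approximation we may assume that $f$ is a polynomial. Let $c(x)=(x,1)$ on $\Omega$ and $c=0$ elsewhere, and let $\tilde f((x,t),z)=tf(x,z)$. The integral equals $\int_\TT\tilde f(c,Z)$. For large $M$, this is uniformly within $\eps$ of
\[ \inf_Y\int_\TT\Big(\tilde f(Y,Z)+M|Y-c|^2\Big). \]
The functional under the infimum is basic, by~\eqref{eq:telescope} and because $\int Y\cdot c$ is a coarse term. For a polynomial $\Phi$ and a vector-valued $f$,
\[ \Phi\Big(\int_\Omega f(x,Z)\Big)=\inf_Y\Big[\Phi\Big(\int_\Omega Y\Big)+M\int_\Omega|Y-f(x,Z)|\Big], \]
where $Y$ takes values in a box containing the relevant range of $f$, and $M$ is a Lipschitz constant of $\Phi$ on this box.
\end{proof}

\subsection{Recognizing Jets}

The next lemma restores exact bounds on derivatives from approximate ones. It is an effective version, for all orders and up to the boundary of the cube, of M\"uller's sharp form of Zhang's truncation theorem~\cite{Muller}.

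\begin{lemma}
\label{lem:trunc}
Given $n$, $k\geq1$ and $\eps>0$, one can compute $\theta>0$ with the following property. If $Z=(Z^\beta)_{|\beta|\leq k}$ is a field, $w$ is smooth, and $\|\jet_kw-Z\|_{L^1(\Omega)}\leq\theta$, then there is a smooth $u$ with $\|u\|^k\leq1$ and $\|\jet_ku-Z\|_{L^1(\Omega)}\leq\eps$.
\end{lemma}

\begin{proof}
Here $C$ depends only on $n$ and $k$. Let $\eta>0$ be small and $\sigma=\eta^{n+k+1}$. We average $w$ with a radius that is tiny where $w$ is well behaved.

\emph{The radius.} Let $g=(\max_{|\beta|=k}|D^\beta w|-1)_+$ on $\Omega$, and $g=0$ on the rest of $\RR^n$. Then $\|g\|_1\leq\theta$. Let $G$ be the closed set where the Hardy--Littlewood maximal function of $g$ is at most $\sigma^{n+1}$. By the weak-type inequality, we can choose $\theta\leq\eta^2$ such that $|\RR^n\setminus G|\leq\eta$.

Every nonempty closed subset of Euclidean space has a regularized distance~\cite[Ch.~VI, Thm.~2]{Stein}. This is a function, smooth off the set and comparable to the distance, whose derivatives of order $m$ are bounded by a constant times $\dist^{1-m}$, with all constants independent of the set. Take the one for $G\times\{0\}\subseteq\RR^{n+1}$, evaluate it at $(x,h)$ for a small $h\in(0,1)$, and multiply by $\sigma$. We get a smooth positive function $r(x)$ comparable to $\sigma(\dist(x,G)+h)$. For small $\eta$ it satisfies $r\leq1/2$ and
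\begin{equation}
\label{eq:radius}
|D^\gamma r|\leq C\sigma r^{1-|\gamma|}\qquad(1\leq|\gamma|\leq k).
\end{equation}
For $x\in\Omega$, the cube $\Omega_x=x+r(x)(\Omega-x)$ lies in $\Omega$, and in a ball of radius $Cr(x)/\sigma$ around a point of $G$. So the mean of $g$ on $\Omega_x$ is at most $C\sigma$.

\emph{The averages.} Fix a smooth probability density $\rho$ supported in the interior of $\Omega$, and let
\begin{equation}
\label{eq:average}
A_tw(x)=\int w(x+t(y-x))\rho(y)\,dy=\int w(y)\,t^{-n}\rho\Big(x+\frac{y-x}t\Big)\,dy.
\end{equation}
Let $t_0=\eta$ and $t_i=i/k$ for $0<i<k$. Let $c_0,\dots,c_{k-1}$ be the Lagrange weights that recover the value at $0$ of a polynomial of degree less than $k$ from its values at the $t_i$. Then $\sum c_i=1$ and $\sum|c_i|\leq1+C\eta$. Define
\[ F_w(x,r)=\sum_ic_iA_{t_ir}w(x),\qquad w'(x)=F_w(x,r(x)). \]
If $P$ is a polynomial of degree less than $k$, then so is $t\mapsto A_tP(x)$, and hence $F_P(x,r)=P(x)$.

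\emph{The derivatives.} Let $x\in\Omega$ and $|\beta|\leq k$. By the chain rule, $D^\beta w'(x)$ is the sum of
\begin{equation}
\label{eq:mainterm}
(\partial_x^\beta F_w)(x,r(x))=\sum_ic_i(1-t_ir)^{|\beta|}A_{t_ir}(D^\beta w)(x)
\end{equation}
and of terms $(\partial_x^\alpha\partial_r^lF_w)\,D^{\gamma_1}r\cdots D^{\gamma_l}r$, with $l\geq1$, all $\gamma_i\neq0$, and $\alpha+\sum\gamma_i=\beta$. In the latter terms we may replace $w$ by $w-P$, for any fixed $P$ as above. By the Poincar\'e inequality, we can choose $P$ such that the mean of $|w-P|$ on $\Omega_x$ is at most $Cr^k$. Differentiating the kernel in~\eqref{eq:average} then gives
\[ |\partial_x^\alpha\partial_r^lF_w|\leq C\eta^{-n-k}r^{k-|\alpha|-l}. \]
By~\eqref{eq:radius}, each of these terms is at most $C\sigma\eta^{-n-k}r^{k-|\beta|}\leq C\eta$. For $|\beta|=k$, the expression~\eqref{eq:mainterm} is bounded by $(1+C\eta)(1+C\eta^{-n}\sigma)$. So all derivatives of $w'$ of order $k$ are bounded by $1+C\eta$ on $\Omega$.

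On $G\cap\Omega$ we have $r\leq C\sigma h$. If $h$ is small enough, depending on $w$, then~\eqref{eq:mainterm} is within $\eta$ of $D^\beta w$ there. Since $\theta\leq\eta^2$, it follows that $|\jet_kw'-Z|\leq C\eta$ on $\Omega$, outside a set of measure $2\eta$. Every point of $\Omega$ is within $C\eta^{1/n}$ of a point where this holds. Taylor's formula now gives $\|w'\|^k\leq1+C\eta^{1/n}$. Dividing $w'$ by this bound yields $u$ with $\|\jet_ku-Z\|_{L^1(\Omega)}\leq C\eta^{1/n}$, which is at most $\eps$ for small $\eta$.
\end{proof}

Let $\dist_k(Z)=\inf\{\|\jet_ku-Z\|_{L^1(\Omega)}\mid u\text{ smooth},\ \|u\|^k\leq1\}$.

\begin{lemma}
\label{lem:penalty}
For every $k\geq0$ one can construct an existential functional $\Pi_k\geq0$ with the following properties. It vanishes on every field that agrees on $\Omega$ with $\jet_ku$ for a smooth $u$ with $\|u\|^k\leq1$. For every $\eps>0$ one can compute $M_\eps$ such that $\dist_k\leq\eps+M_\eps\Pi_k$.
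\end{lemma}

\begin{proof}
For $k=0$ we have $\dist_0=0$ by mollification, and we take $\Pi_0=0$. Let $k\geq1$. For $Y=(Y^\beta)_{|\beta|\leq k}$, let $\mathcal AY$ be the list of the distributions
\[ \partial_iY^\beta-Y^{\beta+e_i}\quad(|\beta|<k),\qquad\partial_iY^{\beta+e_l}-\partial_lY^{\beta+e_i}\quad(|\beta|=k-1). \]
With the hat function $\varphi(x)=\prod_i(1-|x_i|)_+$, define
\[ \mathcal D(Y)=\sum_{j\geq0}\sum_{x\in\Lambda^0_j}2^{-jn}\,\big|2^{-j}\langle\mathcal AY,\varphi\rangle_{j,x}\big|^2. \]
We have $2^{-j}\langle\partial_iY^\beta,\varphi\rangle_{j,x}=-\langle Y^\beta,\partial_i\varphi\rangle_{j,x}$, and $\partial_i\varphi$ is a probe of integral zero. On bounded fields, dropping the undifferentiated terms of $\mathcal AY$ at the levels $j\geq a$ changes $\mathcal D$ by at most $C2^{-a}$. What remains of these levels is a local sum, and the levels $j<a$ form a coarse term. So $\mathcal D$ is existential.

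Next we show that $\|\mathcal AY\|_{H^{-1}(\TT)}^2\leq C\mathcal D(Y)$. This is a standard multilevel estimate~\cite{Oswald}, whose proof we recall. For smooth $v$, let $I_jv$ be the $L^2$-projection of $v$ onto the continuous piecewise multilinear functions of level $j$. The projection error is at most $\|v\|_2$ and at most $C4^{-j}\|D^2v\|_2$. Splitting $v$ at frequency $2^j$ gives
\[ \|v-I_jv\|_2^2\leq C\sum_\xi\min(1,|2^{-j}\xi|^4)|\hat v(\xi)|^2. \]
So $v_0=I_0v$ and $v_j=I_jv-I_{j-1}v$ satisfy $\sum_j4^j\|v_j\|_2^2\leq C\|v\|_{H^1}^2$, and $\sum v_j=v$ in $H^1$. Expand each $v_j$ in hat functions and note that $\sum_x2^{-jn}|v_j(x)|^2\leq C\|v_j\|_2^2$. Then Cauchy--Schwarz bounds the pairing of $\mathcal AY$ with $v$ by $C\mathcal D(Y)^{1/2}\|v\|_{H^1}$.

We deduce that some $w\in H^k(\TT)$ satisfies
\begin{equation}
\label{eq:nearjet}
\|Y-\jet_kw\|_2^2\leq C\mathcal D(Y).
\end{equation}
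Choose the mean of $w$ to be that of $Y^0$. The means of the other components of $Y$ are bounded by that of $\mathcal AY$. For a frequency $\xi\neq0$, pick $i$ with $|\xi_i|$ maximal, and choose $\hat w(\xi)$ so that $\partial_i^kw$ and $Y^{ke_i}$ have the same coefficient at $\xi$. Let $d_\beta$ be the coefficient of $Y^\beta-D^\beta w$, and let $r=|\widehat{\mathcal AY}(\xi)|/|\xi|$. The two families in $\mathcal A$ give
\[ |d_\beta|\leq|d_{\beta+e_i}|+Cr\quad(|\beta|<k),\qquad|d_{\beta+e_l}|\leq|d_{\beta+e_i}|+Cr\quad(|\beta|=k-1). \]
Since $d_{ke_i}=0$, all $|d_\beta|$ are at most $Cr$. Parseval's identity gives~\eqref{eq:nearjet}, and we may replace $w$ by its real part.

By reflection across the faces~\cite{Hestenes} and a cutoff, every $u$ with $\|u\|^k\leq1$ extends from $\Omega$ to a $C^k$ function on $\TT$ whose derivatives up to order $k$ are bounded by a computable constant $M$. Let
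\[ \Pi_k(Z)=\inf_Y\Big[\int_\Omega|Z-Y|+\mathcal D(Y)\Big], \]
where the components of $Y$ take values in $[-M,M]$. This functional is existential by Lemma~\ref{lem:integral}. It vanishes where required, since $\mathcal A$ annihilates jets. If $\Pi_k(Z)$ is below a computable threshold, then~\eqref{eq:nearjet}, the density of smooth functions in $H^k(\TT)$, and Lemma~\ref{lem:trunc} give $\dist_k(Z)\leq\eps$. Since $\dist_k$ is bounded, this yields $M_\eps$.
\end{proof}

\subsection{Computing the Value}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After renaming bound variables, suprema and infima can be moved out of maxima and minima. So $\val(\phi)$ results from applying a sequence of suprema and infima to a single admissible term $t$. By rescaling, we may assume that all norm bounds are $1$ and that all quantified scalars range over $[-1,1]$. Then every subterm has a computable bound.

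Let $Z$ be the tuple of the jets of all function variables, each up to its own order. A \emph{moment} is an integral $\int_\Omega p(x,Z(x))\,dx$ with $p$ a monomial. We claim that every subterm can be approximated, effectively and uniformly over all permitted assignments, by polynomials in its free scalar variables, the values $Z(x)$ at its free integration tuples $x$, and finitely many moments.

We use induction over Definition~\ref{def:adm}. Variables, constants and terms of the fourth kind are already such polynomials. For the first kind, approximate $f$ by a polynomial. For the third kind, integrating a polynomial over $x$ turns each monomial in $x$ and $Z(x)$ into a moment. For the second kind, let $u$ be the value of the function variable. Then $D^\beta u$ is $\sqrt n$-Lipschitz on $\Omega$. So it is uniformly within $Cs$ of its average $A_s(D^\beta u)$ from~\eqref{eq:average}. Approximate the kernel of $A_s$ by a polynomial on $\Omega\times\Omega$. This approximates $D^\beta u(y)$ by a polynomial in $y\in\Omega$ and moments. Now substitute the approximations of the arguments, whose projection to $[0,1]$ is covered by the first kind. This proves the claim.

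A uniform error in $t$ changes the value by at most the same amount. So we may assume that $t$ is a polynomial in quantified scalars and moments. Represent each scalar by the mean over $\Omega$ of a one-dimensional field, and let $Z$ be an arbitrary field. By Lemma~\ref{lem:integral}, $t$ becomes an existential functional. It is Lipschitz in each argument with respect to $L^1(\Omega)$, with a computable constant $M$. Suprema and infima preserve this Lipschitz bound in the remaining arguments.

We now apply the quantifiers from the inside out. By Corollary~\ref{cor:closure}, a scalar quantifier preserves being existential. For a function quantifier of order $k$, let $F(X,Z')$ be the current functional, where $Z'$ is the jet field of the quantified variable. Lemma~\ref{lem:penalty} gives
\[ \inf_{\|u\|^k\leq1}F(X,\jet_ku)-M\eps\ \leq\ \inf_{Z'}\big[F(X,Z')+MM_\eps\Pi_k(Z')\big]\ \leq\ \inf_{\|u\|^k\leq1}F(X,\jet_ku). \]
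So the infimum over $u$ is an effective uniform limit of existential functionals. For a supremum, apply this to $-F$ and use closure under negation. At the end we have an existential functional without arguments, which Algorithm~\ref{alg} evaluates.
\end{proof}

\section{Pointwise Constraints on the Highest Derivatives}
\label{sec:neg}

An integral ignores what happens on a set of small measure. A pointwise constraint does not, and can therefore detect topology. Topological extension problems were used in a similar way by Franek and Kr\v{c}\'al~\cite{FranekKrcal} for systems of equations over the reals.

\begin{theorem}
\label{thm:neg}
Let $n\geq2$ and $k\geq0$. There are $c>0$ and a computable sequence of sentences
\[ \exists\,\|X_1\|^k\leq1\ \dots\ \exists\,\|X_m\|^k\leq1\;.\;\phi_i\qquad(i\in\NN), \]
all with values outside $(-c,c)$, whose truth is undecidable. The formulas $\phi_i$ use only polynomial arithmetic, bounded scalar quantifiers, and evaluation of derivatives of order $k$ at points of $\Omega$. The same holds if the norm bounds are deleted.
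\end{theorem}

\begin{proof}
By the Novikov--Boone theorem~\cite{Boone}, some finitely presented group has an undecidable word problem. Hence there is a finite two-dimensional simplicial complex $\Sigma$ for which contractibility of edge loops is undecidable. Realize $\Sigma$ with rational vertices in $[1/8,1/4]^d$, for large $d$, and measure distances in the maximum norm. Choose a rational $c>0$ such that the $2c$-neighborhood of $\Sigma$ retracts onto $\Sigma$.

Use function variables $X_l,Y_l$ for $l=1,\dots,d$. Let $g:[0,1]^2\to\RR^d$ have the components $(\partial_1^kX_l)^2+(\partial_1^kY_l)^2$, evaluated at $(x_1,x_2,0,\dots,0)$. Parametrize the $i$-th edge loop by a rational piecewise linear map $\gamma$ on the boundary of the square. The formula $\phi_i$ states that $\dist(g,\Sigma)-c\leq0$ on the square and $|g-\gamma|-c\leq0$ on its boundary. This can be written in the required syntax without changing the value, since every simplex of $\Sigma$ is a polynomial image of $[0,1]^2$.

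If the value of the sentence is less than $c$, some $g$ maps the square into the $2c$-neighborhood, and its boundary values are linearly homotopic to $\gamma$ in this neighborhood. Retracting shows that $\gamma$ is contractible.

Conversely, if $\gamma$ is contractible, there are smooth maps $\tilde g$ for which both distances are arbitrarily small. Take
\[ X_l=\sqrt{\tilde g_l}\,\lambda^{-k}\cos\lambda x_1,\qquad Y_l=\sqrt{\tilde g_l}\,\lambda^{-k}\sin\lambda x_1. \]
For large $\lambda$ these satisfy the norm bounds, and $g$ tends uniformly to $\tilde g$. So the value is $-c$. The first direction did not use the norm bounds, which gives the last claim.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorems~\ref{thm:main} and~\ref{thm:neg} locate a boundary in every dimension $n\geq2$. Under a bound on $\|X\|^k$, derivatives of order below $k$ can be constrained pointwise, and those of order $k$ in the mean, with any quantifier prefix. Constraining derivatives of order $k$ pointwise destroys quasi-decidability already for existential sentences.

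The algorithm also produces strategies. Rational polynomials of norm less than $c$ are dense in the ball of radius $c$ (see~\cite{Ratschan}), and values of admissible formulas depend continuously on each function variable in its norm. Substituting such a polynomial for the outermost quantified function gives another admissible sentence. So enumeration together with Theorem~\ref{thm:main} finds a polynomial that is optimal up to any given error. The same holds for each later quantifier, once rational polynomials and rational numbers have been chosen for the earlier ones.

As in~\cite{Ratschan,Gao}, equations are handled up to a tolerance. For a nonlinear system of partial differential equations, we can compute the infimum of the mean square residual over a $C^k$-ball. We do not decide whether this infimum is zero or whether it is attained.

\section{Conclusion}
\label{sec:conclusion}

For admissible sentences, the quasi-decidability known for bounded sentences over the real numbers extends to alternating quantification over real functions. The reason is that a bounded field has bounded total oscillation across all scales, and so do the value functions that describe the best responses to it.

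Three questions remain open. The first is the complexity of approximating the value for a fixed number of alternations. The second is whether the theorem extends to highest derivatives of functions with overlapping argument tuples, as in an integral involving $\partial_1X(x_1,x_2)$ and $\partial_1Y(x_2,x_3)$. The third is whether certificates like those of Lemma~\ref{lem:cert} can be found efficiently for sentences that arise in applications.

\end{document}
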